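# The Possible Exponent Ranges of $L_p$-Universal Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel method can only learn what its reproducing kernel Hilbert space (RKHS) can approximate, which makes density of the RKHS in $L_p(\mathbb P)$ a basic requirement. It was recently shown that this property, demanded for all $\mathbb P$ with a finite $p$-th kernel moment, does not depend on $p\in[1,\infty)$, even for unbounded kernels. We determine how far this result extends, for measurable kernels with a separable RKHS. Replace the moment condition by the minimal one, that the RKHS be contained in $L_p(\mathbb P)$. Then the exponents $p\in(0,\infty)$ at which density can fail form either the empty set or an interval containing $[1,2]$. On every non-compact separable metric space, every such interval is attained by a continuous kernel that is $L_p$-universal in the original sense for all $p$. Moreover, the failure occurs at measures having all kernel moments of order below $p$. We also identify all possible pairs of failure sets of the two notions. On $\mathbb R^d$, we give closed-form Stein kernels, satisfying the Stein identity in the weak sense, with any prescribed transition exponent $q>2$.

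## 1 INTRODUCTION

Kernel methods (Steinwart and Christmann, 2008) use the functions of a reproducing kernel Hilbert space (RKHS) $\mathscr H_K$ as predictors or as test functions. Their statistical guarantees therefore depend on how rich this space is.

A standard measure of richness is *$L_p$-universality*. For a bounded kernel $K$, it asks that $\mathscr H_K$ be dense in $L_p(\mathbb P)$ for every probability measure $\mathbb P$. For one fixed measure, density can depend on $p$, as is classical for polynomials (Berg and Christensen, 1981). Quantifying over all measures removes this dependence: Carmeli et al. (2010) proved that all $p\in[1,\infty)$ give the same notion for $c_0$-kernels on locally compact second-countable spaces.

For unbounded kernels one has to decide which measures to allow. Cribeiro-Ramallo et al. (2026, Theorems 7–8) allow those with
$$\int K(x,x)^{p/2}\,\mathrm d\mathbb P(x)<\infty, \tag{1}$$
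and show that the resulting notion is again independent of $p\in[1,\infty)$. However, the density question makes sense as soon as
$$\mathscr H_K\subseteq L_p(\mathbb P). \tag{2}$$
Condition (2) was characterized for $p\ge1$ by Carmeli et al. (2006). For $p=1$ it is the embeddability condition of Barp et al. (2024), who note that it can be strictly weaker than (1). We call $K$ *fully $L_p$-universal* if density holds whenever (2) does. It is natural to ask whether (1) can be relaxed towards (2), and whether the range $p\ge1$ can be enlarged.

Our **contributions**, for measurable kernels with a separable RKHS, are as follows.

(i) We classify the sets of exponents at which a kernel can fail to be $L_p$-universal and fully $L_p$-universal (Theorems 1–2). This yields Table 1. In particular, full $L_p$-universality is a single property for $p\in[1,2]$, and a different property for each $p$ outside $[1,2]$.

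(ii) Every pattern in the classification is realized by a continuous kernel on any non-compact separable metric space, and by a real-analytic kernel on $\mathbb R^d$. The examples show that neither the moment order in (1) nor the restriction $p\geq 1$ can be relaxed.

(iii) For every smooth, positive, rapidly decaying target density on $\mathbb R^d$ and every $q\in(2,\infty]$, we give a Langevin Stein kernel whose Stein identity holds in the weak sense. It is $L_p$-universal for all $p$, and fails to be fully $L_p$-universal exactly for $p\in[1,q)$ (Theorem 5).

The positive half of the classification is a short consequence of the factorization theorem of Maurey (1974). The main work lies in the examples. We build them from discrete gradients on trees, where density of the RKHS becomes a recurrence question for a weighted network.

Section 2 fixes the notations and Section 3 states the results. The supplement contains the proofs.

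**Table 1:** Implications between the notions, for $p,q\in(0,\infty)$.

| Premise | Conclusion | Valid for all kernels iff |
|---|---|---|
| $L_p$-universal | $L_q$-universal | $p\ge\min(q,1)$ |
| fully $L_p$-universal | $L_q$-universal | $p\ge\min(q,1)$ |
| fully $L_p$-universal | fully $L_q$-universal | $\min(q,1)\le p\le\max(q,2)$ |
| $L_p$-universal | fully $L_q$-universal | never |

## 2 NOTATIONS

**General:** We write $t_+=\max(t,0)$ and $1/\infty=0$. The conjugate exponent of $p\in[1,\infty]$ is $p'$. For $p<1$, the spaces $L_p$ and $\ell_p$ carry the metric $\|f-g\|_p^p$. Products and powers of sequences are taken termwise. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. For $p\in(0,\infty)$, put $\bar p=\min(p,1)$ and define $p^*$, $\sigma=\sigma(p)$ and $\tau=\tau(p)$ by
$$\frac1{p^*}=\Big(1-\frac1p\Big)_+,\qquad \frac1\sigma=\Big(\frac1p-\frac12\Big)_+,\qquad \frac1\tau=\frac1{p^*}+\frac1\sigma .$$
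Thus $\ell_{p^*}$ is the dual of $\ell_p$, and $1/\bar p=1/p^*+1/p$. The function $\tau$ is an increasing bijection of $(0,1]$ onto $(0,2]$, equals $2$ on $[1,2]$, and equals $p'$ on $[2,\infty)$.

**Reproducing kernel Hilbert space:** Throughout, $K$ is a real Borel-measurable kernel on a topological space $\mathcal X$, and $\mathscr H_K$ is separable. We set $\kappa(x)=\sqrt{K(x,x)}$, so that $|f|\le\|f\|_{\mathscr H_K}\kappa$ for $f\in\mathscr H_K$.

**Measures:** Let $\nu$ be a finite non-negative Borel measure. We say that $\nu$

- has a *finite $t$-th moment* if $\int\kappa^t\,\mathrm d\nu<\infty$;
- is *$p$-admissible* if $\mathscr H_K\subseteq L_p(\nu)$;
- is a *$p$-witness* if it is $p$-admissible and $\mathscr H_K$ is not dense in $L_p(\nu)$.

A finite $p$-th moment implies $p$-admissibility. For $p$-admissible $\nu$, the inclusion $\mathscr H_K\to L_p(\nu)$ is continuous by the closed graph theorem, also when $p<1$. For $p\ge1$, the Hahn–Banach theorem shows that a $p$-admissible $\nu$ is a $p$-witness iff it has an *annihilator*: a non-zero $g\in L_{p'}(\nu)$ with $\int fg\,\mathrm d\nu=0$ for all $f\in\mathscr H_K$. Every witness can be normalized to a probability measure.

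**Failure sets:** We define
$$W(K)=\{p\in(0,\infty):\text{ there is a $p$-witness}\},$$
$$S(K)=\{p\in(0,\infty):\text{ there is a $p$-witness with a finite $p$-th moment}\}.$$
The kernel is *fully $L_p$-universal* if $p\notin W(K)$, and *$L_p$-universal* if $p\notin S(K)$. For $p\ge1$, the latter is the definition of Cribeiro-Ramallo et al. (2026).

## 3 RESULTS

We first state the classification (Section 3.1). We then describe the kernels behind it (Section 3.2) and turn to Stein kernels (Section 3.3).

### 3.1 Classification of the Failure Sets

The first theorem lists constraints that every kernel obeys.

**Theorem 1** (Constraints on the failure sets; see Appendix A.1). *For every kernel $K$, the sets $S=S(K)$ and $W=W(K)$ have the following properties.*

*(i) $S\subseteq W$.*

*(ii) $S$ is empty or an interval containing $[1,\infty)$.*

*(iii) $W$ is empty or an interval containing $[1,2]$.*

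Our main result is that there are no other constraints, not even at the endpoints of the intervals.

**Theorem 2** (Every pair occurs; see Appendix A.2). *Let $\mathcal X$ be a non-compact separable metric space, and let $S,W\subseteq(0,\infty)$ satisfy (i)–(iii). Then there is a continuous kernel $K$ on $\mathcal X$ with*
$$S(K)=S,\qquad W(K)=W,$$
*such that for each $p\in W$ some $p$-witness has finite moments of all orders $t\in(0,p)$. In addition, $K$ can be taken real-analytic if $\mathcal X=\mathbb R^d$, and bounded if $S=W$.*

**Remark 3.**

(a) **Relationship to existing results:** The part of Theorem 1(ii) concerning $p\ge1$ is due to Cribeiro-Ramallo et al. (2026). Their proof changes the density by a power of a weight comparable to $1+\kappa$. For (iii), we replace this weight by the one that Maurey's theorem provides.

(b) **The moment order is sharp:** Take $S=\emptyset$ and $W=(0,\infty)$. For the resulting kernel and every $p$, condition (1) guarantees density. Condition (2), even together with all moments of order below $p$, does not.

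(c) **The range $p\ge1$ is sharp:** Take $S=W=[1,\infty)$. The resulting bounded kernel is $L_p$-universal exactly for $p<1$.

(d) **A transition at $p=2$:** Take $S=\emptyset$ and $W=[1,q]$ with $q\ge2$. Among $p\geq1$, the kernel is fully $L_p$-universal exactly for $p>q$. Beyond $2$, the property thus becomes strictly weaker as $p$ grows.

(e) **Non-compactness is needed:** A continuous kernel on a compact space is bounded, and then $S(K)=W(K)$.

### 3.2 Kernels on Trees

Let $m\in\{1,2\}$, and let $T$ be the infinite rooted tree in which every vertex has $m$ children. Write $|x|$ for the level of a vertex $x$, with the root $o$ at level $1$. The $n$-th level $T_n$ has $N_n=m^{n-1}$ vertices. For $u:T\to\mathbb R$, put
$$\nabla u(x)=u(x)-u(x^-),$$
where $x^-$ is the parent of $x$. Terms involving $o^-$ are always read as zero. We regard a sequence $(y_n)_{n\ge1}$ also as the function $x\mapsto y_{|x|}$.

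Let $b,v$ be positive sequences with $\sup_n b_n/b_{n+1}<\infty$, and let $(e_x)$ be the standard basis of $\ell_2(T)$. Define
$$K_{m,b,v}(x,y)=\langle\Phi(x),\Phi(y)\rangle_{\ell_2(T)},\qquad \Phi(x)=\frac{b_{|x|}e_x-b_{|x|-1}e_{x^-}}{v_{|x|}}. \tag{3}$$
Both failure sets of this kernel can be computed exactly.

**Proposition 4** (Failure sets of tree kernels; see Appendix A.3). *Let $K=K_{m,b,v}$, $p\in(0,\infty)$, and $\tilde b_n=b_nN_n^{-1/\max(p,2)}$.*

*(i) $p\in S(K)$ iff $v\in\ell_{\bar p}$ and $b\in\ell_{\bar p}$.*

*(ii) $p\in W(K)$ iff $v\in\ell_{\bar p}$ and $\tilde b\in\ell_{\tau(p)}$.*

*(iii) If $p\in W(K)$ and $v^{1-\theta}b^\theta\in\ell_{\bar p}$ for all $\theta\in(0,1)$, then some $p$-witness has finite moments of all orders $t\in(0,p)$.*

The exponent $\bar p$ is constant on $[1,\infty)$, whereas $\tau(p)$ is constant only on $[1,2]$. This accounts for the difference between the two notions.

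### 3.3 Stein Kernels

The witnesses constructed for Theorem 2 are discrete. The next family shows the transition with smooth ones.

Let $\mathbb P_0$ have a positive $C^\infty$ density $\gamma$ on $\mathbb R^d$ that decays faster than every power of $\|x\|$, such as a Gaussian density. Fix an integer $s>d/2+1$, and let $M(x-y)$ be the Matérn kernel whose RKHS is the Sobolev space $H^s(\mathbb R^d)$. For $q\in(2,\infty]$, set $a(x)=(1+\|x\|^2)^{-d/(2q')}$ and
$$K(x,y)=\frac1{\gamma(x)\gamma(y)}\sum_{i=1}^d\partial_{x_i}\partial_{y_i}\big[a(x)a(y)M(x-y)\big]. \tag{4}$$
This is the Langevin Stein kernel of $\mathbb P_0$ (Barp et al., 2024, Theorem 1) whose base kernel is the Matérn kernel tilted by $a/\gamma$.

**Theorem 5** (Stein kernels with a prescribed transition; see Appendix A.4). *The kernel (4) has the following properties.*

*(i) Every $f\in\mathscr H_K$ is $\mathbb P_0$-integrable with $\int f\,\mathrm d\mathbb P_0=0$, but $\int\kappa\,\mathrm d\mathbb P_0=\infty$.*

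*(ii) $S(K)=\emptyset$ and $W(K)=[1,q)$. For $p\in[1,q)$, the measure*
$$\mathrm d\nu_p=\gamma^p\,a^{-\min(p,\,2p-2)}\,\mathrm dx$$
*is a $p$-witness with finite moments of all orders $t\in(0,p)$.*

*(iii) Given $p\in[1,q)$ and a continuous $\psi:[0,\infty)\to[0,\infty)$ with $\psi(t)=o(t^p)$ as $t\to\infty$, one can choose $\gamma$ so that $\int\psi(\kappa)\,\mathrm d\nu_p<\infty$.*

**Remark 6.**

(a) **Relationship to existing results:** Cribeiro-Ramallo et al. (2026, Remark 9(b)) observe that a Stein kernel is never $L_p$-universal for $p\ge1$. They understand the Stein identity as a Bochner integral. Theorem 5 shows that this reading is essential: the conclusion fails if the identity is only required function by function, as in Barp et al. (2024).

(b) **No weaker growth suffices:** By (iii), for $p\ge1$ the integrand $\kappa^p$ in (1) cannot even be replaced by $\kappa^p/\log\log(3+\kappa)$ while assuming (2).

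(c) **Example:** Take $d=1$, $s=2$, $q=\infty$ and a standard normal target. Then $M(t)\propto(1+|t|)e^{-|t|}$ and $a(x)=(1+x^2)^{-1/2}$. The kernel is $L_2$-universal, yet $\mathscr H_K$ is a non-dense subspace of $L_2(\mathbb P)$ for $\mathrm d\mathbb P\propto(1+x^2)e^{-x^2}\mathrm dx$. Some indicator function is therefore at positive distance from $\mathscr H_K$. For this noise-free regression problem, no estimator with values in $\mathscr H_K$ is consistent in mean square.

---

# Supplementary Materials

## A PROOFS

Theorem 1 relies on Theorem C.2. Theorem 2 is deduced from Proposition 4 and Lemmas B.1–B.3. Theorem 5 uses Theorem 1 but not the tree construction.

### A.1 Proof of Theorem 1

Property (i) holds by definition. For the others, we turn a witness for one exponent into a witness for another.

**Raising the exponent.** Let $\nu$ be a $p$-witness and $q>p$. Suppose that $w:\mathcal X\to[1,\infty)$ is measurable, that $\lambda=w^p\nu$ is finite, and that $f/w\in L_q(\lambda)$ for all $f\in\mathscr H_K$. Put $\tilde\nu=w^{p-q}\nu\le\nu$. For every measurable $h$,
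$$\|h\|_{L_p(\nu)}=\|h/w\|_{L_p(\lambda)}\overset{(a)}{\le}C\|h/w\|_{L_q(\lambda)}=C\|h\|_{L_q(\tilde\nu)},$$
where (a) is Hölder's inequality for the finite measure $\lambda$. The last equality shows that $\tilde\nu$ is $q$-admissible. If $\mathscr H_K$ were dense in $L_q(\tilde\nu)$, it would approximate all bounded measurable functions in $L_p(\nu)$, and so be dense there. Hence $\tilde\nu$ is a $q$-witness. We use two choices of $w$.

- If $\nu$ has a finite $p$-th moment, take $w=1+\kappa$. Each $f/w$ is bounded, and $\int\kappa^q\,\mathrm d\tilde\nu\le\lambda(\mathcal X)<\infty$. Thus $p\in S$ implies $[p,\infty)\subseteq S$.
- If $p<q\le2$, Theorem C.2 writes the inclusion $\mathscr H_K\to L_p(\nu)$ as $f=g\cdot Uf$, with $g\in L_\sigma(\nu)$ and $Uf\in L_2(\nu)$. Take $w=(1+|g|)^{\sigma/p}$. Then $\lambda$ is finite. Since $w^{p-2}=(1+|g|)^{-2}$, we have $\int(f/w)^2\,\mathrm d\lambda\le\int(Uf)^2\,\mathrm d\nu<\infty$, and so $f/w\in L_q(\lambda)$. Thus $p\in W\cap(0,2)$ implies $[p,2]\subseteq W$.

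**Lowering the exponent.** Let $1\le p<q$, and let $\nu$ be a $q$-witness with annihilator $g\in L_{q'}(\nu)$. Put $\theta=(q-p)/(q-1)$ and $\tilde\nu=|g|^\theta\nu$. Since $\theta q/(q-p)=q'$, Hölder's inequality gives
$$\int|h|^p\,\mathrm d\tilde\nu\le\|h\|_{L_q(\nu)}^p\Big(\int|g|^{q'}\mathrm d\nu\Big)^{1-p/q}.$$
Taking $h=1$ and $h\in\mathscr H_K$ shows that $\tilde\nu$ is finite and $p$-admissible. Taking $h=\kappa$ shows that it has a finite $p$-th moment if $\nu$ has a finite $q$-th moment.

The function $\tilde g=\operatorname{sign}(g)|g|^{1-\theta}$ satisfies $\tilde g\tilde\nu=g\nu\neq0$. It is bounded if $p=1$. If $p>1$, then $(1-\theta)p'+\theta=q'$, so $\int|\tilde g|^{p'}\mathrm d\tilde\nu=\int|g|^{q'}\mathrm d\nu<\infty$. Hence $\tilde g$ is an annihilator. It follows that whenever $S$ or $W$ contains some $q>1$, it contains $[1,q]$.

The two steps together give (ii) and (iii). ∎

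### A.2 Proof of Theorem 2

By Lemma B.3, it suffices to construct the kernel on a countably infinite set. If $W=\emptyset$, take $K(x,y)=\mathbf 1_{\{x=y\}}$, whose RKHS contains all finitely supported functions.

Assume now that $W\ne\emptyset$. We use up to three tree kernels, built from the sequences $y^J$ of Lemma B.1. In each case, $\sup_nb_n/b_{n+1}<\infty$ by that lemma.

**The lower part of $W$.** The set $J=\tau(W\cap(0,1])\cup[2,\infty)$ is upward closed. Let $K_1=K_{2,b,v}$ with
$$b_n=N_n^{1/2}y^J_n,\qquad v_n=2^{-n^2}.$$
Since $y^J_{n+1}/y^J_n\to1$, the sequence $b$ grows exponentially. Hence $S(K_1)=\emptyset$ by Proposition 4(i). Also, $v^{1-\theta}b^\theta\in\ell_t$ for all $\theta\in[0,1)$ and $t>0$.

For $p\le2$ we have $\tilde b=y^J$, which lies in $\ell_{\tau(p)}$ iff $p\in W$. For $p>2$, the sequence $\tilde b_n=N_n^{1/2-1/p}y_n^J$ is unbounded. Proposition 4(ii) gives $W(K_1)=W\cap(0,2]$.

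**The upper part of $W$.** The set $J=\tau(W\cap[2,\infty))\cup[2,\infty)$ is upward closed and does not contain $1$. Let $b=y^J$, so that $b_n\to0$ and $\sum_n b_n=\infty$. Choose disjoint finite index sets $A_1,A_2,\dots$ such that
$$b_n\le2^{-k^2}\ \ (n\in A_k),\qquad 2^{-k}\le\sum_{n\in A_k}b_n\le2^{1-k}.$$
To obtain $A_k$, start sufficiently far out and add terms until the sum first reaches $2^{-k}$. Put $v_n=b_n$ for $n\in\bigcup_kA_k$, and $v_n=2^{-n}$ otherwise. Then $v^{1-\theta}b^\theta\in\ell_1$ for all $\theta\in[0,1)$. On the other hand, $v\notin\ell_p$ for $p<1$, because
$$\sum_{n\in A_k}b_n^p\ge2^{(1-p)k^2-k}\to\infty .$$
Let $K_2=K_{1,b,v}$. Since $b\notin\ell_1$, we have $S(K_2)=\emptyset$. For $p\ge1$, the sequence $\tilde b=b$ lies in $\ell_{\tau(p)}$ iff $p\in W$. Thus $W(K_2)=W\cap[1,\infty)$.

**The set $S$.** If $S\neq\emptyset$, let $K_3=K_{1,b,v}$ with $b=v=y^S$. This kernel is bounded, so
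$$W(K_3)=S(K_3)=\{p:\bar p\in S\}=S.$$

**Conclusion.** If $S=W$, take $K_3$, for which all moments are finite. Otherwise take the direct sum of $K_1$, $K_2$ and, if $S\neq\emptyset$, $K_3$. By Lemma B.2 its failure sets are $S$ and $W$. Every $p\in W$ lies in $W(K_1)$ or $W(K_2)$, and Proposition 4(iii) supplies a $p$-witness with the required moments. ∎

### A.3 Proof of Proposition 4

By Proposition C.1 and (3),
$$\mathscr H_K=\{\nabla(b\xi)/v:\ \xi\in\ell_2(T)\},\qquad \kappa\asymp b/v .$$
Let $\nu$ be a measure giving positive finite mass to every vertex. Define
$$\omega(x)=\frac{\nu(\{x\})^{1/p}}{v_{|x|}},\qquad r_n=\Big(\sum_{x\in T_n}\omega(x)^p\Big)^{-1/p},$$
so that $\|\nabla u/v\|_{L_p(\nu)}=\|\omega\nabla u\|_{\ell_p(T)}$. Call $\nu$ *radial* if its masses are constant on each level. Every positive sequence $r$ comes from exactly one radial measure, namely $\nu(\{x\})=v_n^p/(N_nr_n^p)$ for $x\in T_n$.

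Steps 2 and 3 below adapt the cutset argument of Nash-Williams (1959) and the method of random paths (Lyons and Peres, 2016, Chapter 2).

**Step 1: moments and admissibility.** Since $\nu(T_n)=(v_n/r_n)^p$, for $\theta\in[0,1]$ we have
$$\int\kappa^{\theta p}\,\mathrm d\nu<\infty\iff v^{1-\theta}b^\theta/r\in\ell_p. \tag{A.1}$$
The case $\theta=0$ expresses finiteness of $\nu$.

We claim that $\mathscr H_K\subseteq L_p(\nu)$ iff $\omega b\in\ell_\sigma(T)$. Recall that a function multiplies $\ell_2$ into $\ell_p$ iff it belongs to $\ell_\sigma$. For $p<2$ this is Hölder's inequality and its converse. For $p\ge2$ it says that the multipliers are the bounded functions.

Sufficiency now follows from
$$|\nabla(b\xi)(x)|\le Cb_{|x|}\big(|\xi(x)|+|\xi(x^-)|\big),$$
where the last factor lies in $\ell_2(T)$ because each vertex has at most two children. For necessity, let $\xi$ be supported on the levels of one parity. Then $\nabla(b\xi)=b\xi$ on those levels, so $\omega b\xi\in\ell_p(T)$. Every element of $\ell_2(T)$ is a sum of two such functions, which proves the claim.

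Since $1/p-1/\sigma=1/\max(p,2)$, Hölder's inequality on $T_n$ gives $\tilde b_n/r_n\le\|\omega b\|_{\ell_\sigma(T_n)}$, with equality for radial $\nu$. Therefore
$$\mathscr H_K\subseteq L_p(\nu)\implies\tilde b/r\in\ell_\sigma,\quad\text{and conversely if $\nu$ is radial.} \tag{A.2}$$

**Step 2: if $\nu$ is $p$-admissible and $r\notin\ell_{p^*}$, then $\mathscr H_K$ is dense.** Fix $z\in T_k$ and $\varepsilon>0$. The sequence $(r_n)_{n>k}$ does not belong to the dual of $\ell_p$. Hence there is a finitely supported $(\alpha_n)_{n>k}$ with $\sum_n r_n\alpha_n=1$ and $\|\alpha\|_p\le\varepsilon$.

On the subtree formed by $z$ and its descendants, define
$$u(x)=1-\sum_{k<n\le|x|}r_n\alpha_n,$$
and let $u=0$ elsewhere. Then $u$ has finite support, so $\nabla u/v\in\mathscr H_K$. The gradient $\nabla u$ equals $1$ at $z$, equals $-r_n\alpha_n$ at the descendants of $z$ in $T_n$, and vanishes elsewhere. Consequently,
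$$\Big\|\frac{\nabla u}v-\frac{\mathbf 1_{\{z\}}}{v_k}\Big\|_{L_p(\nu)}^p\le\sum_{n>k}|r_n\alpha_n|^p\sum_{x\in T_n}\omega(x)^p=\|\alpha\|_p^p\le\varepsilon^p .$$
The closure of $\mathscr H_K$ thus contains every finitely supported function, and so equals $L_p(\nu)$.

**Step 3: if $\nu$ is $p$-admissible and radial, and $r\in\ell_{p^*}$, then $\nu$ is a $p$-witness.** Let $u$ have finite support, and put $h=(\mathbf 1_{\{o\}}-\nabla u)/v$. Along any infinite ray $o=x_1,x_2,\dots$,
$$1\overset{(a)}=\Big|\sum_nv_nh(x_n)\Big|^p\overset{(b)}\le\|r\|_{p^*}^p\sum_n\frac{v_n^p}{r_n^p}|h(x_n)|^p,$$
where (a) holds because $\sum_n\nabla u(x_n)$ telescopes to zero, and (b) is the duality of $\ell_p$ and $\ell_{p^*}$.

Choose the ray by picking a uniformly random child at each step. Then $x_n$ is uniform on $T_n$, and taking expectations gives $1\le\|r\|_{p^*}^p\|h\|^p_{L_p(\nu)}$. The functions $\nabla u/v$ with finitely supported $u$ are dense in $\mathscr H_K$, and the inclusion into $L_p(\nu)$ is continuous. Hence $\mathbf 1_{\{o\}}/v_1$ is not in the closure of $\mathscr H_K$.

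**Step 4: necessity in (i) and (ii).** Take a $p$-witness, and add to it a finite measure that charges every vertex and has a finite $p$-th moment. The sum $\nu$ is still a $p$-witness, since density for a larger measure implies density for a smaller one. It has a finite $p$-th moment if the original witness does.

By Step 2, $r\in\ell_{p^*}$. By (A.1) and (A.2), $v/r\in\ell_p$ and $\tilde b/r\in\ell_\sigma$. Hölder's inequality yields $v\in\ell_{\bar p}$ and $\tilde b\in\ell_\tau$. If the $p$-th moment is finite, then also $b/r\in\ell_p$, and so $b\in\ell_{\bar p}$.

**Step 5: sufficiency, and (iii).** Let $y\in\ell_t$ be positive, where $t<\infty$ and $1/t=1/p^*+1/s$. Then $r=y^{t/p^*}$ lies in $\ell_{p^*}$, and $y/r=y^{t/s}$ lies in $\ell_s$. Given countably many such pairs $(y,s)$, with corresponding sequences $r^{(j)}$, the single sequence
$$r=\sum_j2^{-j}\,r^{(j)}/\|r^{(j)}\|_{p^*}\in\ell_{p^*}$$
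works for all of them. We apply this to the following pairs.

- For (i): $(v,p)$ and $(b,p)$.
- For (ii): $(v,p)$ and $(\tilde b,\sigma)$.
- For (iii): the pairs for (ii), together with $(v^{1-\theta}b^\theta,p)$ for all rational $\theta\in(0,1)$.

By (A.1) and (A.2), the radial measure associated with $r$ is finite, is $p$-admissible, and has the stated moments. By Step 3 it is a $p$-witness. ∎

### A.4 Proof of Theorem 5

**Preliminaries.** We have $0<a\le1$ and $\|\nabla a\|\le Ca$. Every derivative of $1/a$ is $O(1/a)$, and $a(x)\asymp a(z)$ when $\|x-z\|$ is bounded. Further, $a\in L_t(\mathrm dx)$ iff $t>q'$, and the same condition characterizes $\sum_{z\in\mathbb Z^d}a(z)^t<\infty$. As $q'\in[1,2)$, we get $a\in L_2(\mathrm dx)\setminus L_1(\mathrm dx)$.

For $g\in H^s(\mathbb R^d)^d$, put $f_g=\operatorname{div}(ag)/\gamma$ and $D_g(x)=\|g(x)\|+|\operatorname{div}g(x)|$. By the Sobolev embedding theorem,
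$$|f_g|\le C\,\frac a\gamma\,D_g,\qquad \|D_g\|_{L_2(\mathrm dx)}+\|D_g\|_\infty\le C\|g\|_{H^s}. \tag{A.3}$$
The Riesz representer of $g\mapsto f_g(x)$ has components $\partial_{x_i}[a(x)M(\cdot-x)]/\gamma(x)$, and it is a feature map for (4). By Proposition C.1, $\mathscr H_K$ consists of the functions $f_g$, and $\|f_g\|_{\mathscr H_K}\le\|g\|_{H^s}$. In particular,
$$(\operatorname{div}V)/\gamma\in\mathscr H_K\quad\text{for all }V\in C_c^\infty(\mathbb R^d;\mathbb R^d). \tag{A.4}$$

Fix such a $V$ with $\operatorname{div}V=1$ on $[0,1]^d$. The fields $g_z=a(z)V(\cdot-z)/a$, $z\in\mathbb Z^d$, are bounded in $H^s$. Hence the functions $f_z=f_{g_z}$ satisfy
$$\|f_z\|_{\mathscr H_K}\le C,\qquad f_z=a(z)/\gamma\ \text{ on }Q_z=z+[0,1)^d. \tag{A.5}$$
Together, (A.3) and (A.5) give $\kappa\asymp a/\gamma$, with constants independent of $\gamma$.

**Part (i).** By the Cauchy–Schwarz inequality, $ag$ and its first derivatives are Lebesgue integrable. Thus $f_g\in L_1(\mathbb P_0)$ and $\int f_g\,\mathrm d\mathbb P_0=\int\operatorname{div}(ag)\,\mathrm dx=0$. Moreover, $\int\kappa\,\mathrm d\mathbb P_0\ge c\int a\,\mathrm dx=\infty$.

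**Part (ii).** Let $p\ge1$, and let $h$ be an annihilator of a $p$-admissible $\nu$. By (A.4), the locally finite signed measure $h\nu/\gamma$ has zero distributional gradient, so it is a non-zero multiple of Lebesgue measure. Combining this with (i), we obtain for $p\ge1$ and $p$-admissible $\nu$ that
$$\nu\text{ is a $p$-witness}\iff\mathbb P_0=h\nu\ \text{ for some }h\in L_{p'}(\nu). \tag{A.6}$$
A $1$-witness therefore dominates a positive multiple of $\mathbb P_0$, and by (i) it has an infinite first moment. So $1\notin S(K)$, and Theorem 1 gives $S(K)=\emptyset$. To compute $W(K)$, we consider three ranges.

*Case $1\le p<q$.* Put $\beta=\min(p,2p-2)$. For $0\le t<p$, the rapid decay of $\gamma$ gives
$$\int\kappa^t\,\mathrm d\nu_p\le C\int\gamma^{p-t}a^{t-\beta}\,\mathrm dx<\infty .$$
By (A.3), $\int|f_g|^p\,\mathrm d\nu_p\le C\int a^{p-\beta}D_g^p\,\mathrm dx$. For $p\ge2$, the last integral equals $\int D_g^p\,\mathrm dx<\infty$. For $p<2$, it is at most $\|a\|_{2}^{2-p}\|D_g\|_2^p<\infty$. Hence $\nu_p$ is $p$-admissible.

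We have $\mathbb P_0=h\nu_p$ with $h=\gamma^{1-p}a^\beta$. If $p=1$, then $h=1$. If $p>1$, then
$$\int h^{p'}\mathrm d\nu_p=\int a^{\beta/(p-1)}\mathrm dx=\int a^{\min(p',2)}\mathrm dx<\infty,$$
because $\min(p',2)>q'$. By (A.6), $\nu_p$ is a $p$-witness.

*Case $q\le p<\infty$.* Suppose that $\nu$ is a $p$-witness, and take $h$ from (A.6). Then
$$a(z)\overset{(a)}=\int_{Q_z}f_z\,h\,\mathrm d\nu\overset{(b)}\le C\,\|h\mathbf 1_{Q_z}\|_{L_{p'}(\nu)},$$
where (a) uses (A.5) and $h\nu=\gamma\,\mathrm dx$, and (b) uses Hölder's inequality, (A.5) and the continuity of $\mathscr H_K\to L_p(\nu)$. Summing the $p'$-th powers gives $\sum_za(z)^{p'}<\infty$. This contradicts $p'\le q'$.

*Case $p<1$.* We concentrate mass on small sets, as in Day (1940). Let $\nu$ be $p$-admissible, $\phi\in C_c^\infty(\mathbb R^d)$ and $I=\int\phi\,\mathrm d\mathbb P_0$. Partition $Q_0$ into $n^d$ half-open cubes of side $1/n$. One of them has $\nu$-measure at most $Cn^{-d}$. Let $\eta_n\le Cn^d$ be a smooth probability density supported in that cube.

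The function $\phi\gamma-I\eta_n\in C_c^\infty$ has integral zero. By Lemma C.3 and (A.4), $\phi-I\eta_n/\gamma\in\mathscr H_K$. Moreover,
$$\int|\eta_n/\gamma|^p\,\mathrm d\nu\le Cn^{d(p-1)}\to0 .$$
The closure of $\mathscr H_K$ thus contains $C_c^\infty(\mathbb R^d)$, which is dense in $L_p(\nu)$.

**Part (iii).** For $t>0$, put $\varepsilon(t)=\sup_{u\ge t}\psi(u)/u^p$. This function is finite and decreases to $0$. Since $\kappa\asymp a/\gamma$ and $a^{p-\beta}\le1$,
$$\int\psi(\kappa)\,\mathrm d\nu_p\le C\int\varepsilon(ca/\gamma)\,\mathrm dx,$$
with $c,C$ independent of $\gamma$. Choose $\gamma$ to decay so fast that the integrand is at most $e^{-\|x\|}$ outside a compact set. ∎

## B AUXILIARY RESULTS

Lemma B.1 supplies the sequences used in the examples, and Lemma B.2 combines examples. Lemma B.3 moves them from a countable set to a general domain.

**Lemma B.1** (Prescribed summability). *For every non-empty upward closed $J\subseteq(0,\infty)$, there is a positive sequence $y^J\to0$ with $y^J_{n+1}/y^J_n\to1$ and $\{t\in(0,\infty):y^J\in\ell_t\}=J$.*

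*Proof.* Let $t_0>0$. Take $n^{-1/t_0}$ for $J=(t_0,\infty)$, take $(n\log^2(n+1))^{-1/t_0}$ for $J=[t_0,\infty)$, and take $e^{-\sqrt n}$ for $J=(0,\infty)$. ∎

**Lemma B.2** (Direct sums). *Let $K_1,K_2$ be kernels on disjoint countable sets. Let $K$ be the kernel on the union that extends both and vanishes on mixed pairs. Then $S(K)=S(K_1)\cup S(K_2)$ and $W(K)=W(K_1)\cup W(K_2)$. Every witness for a summand is a witness for $K$, with the same moments.*

*Proof.* Both $\mathscr H_K$ and $L_p(\nu)$ split as direct sums over the two sets. Hence each of admissibility, finiteness of a moment, and density holds for $\nu$ iff it holds for both restrictions of $\nu$. ∎

**Lemma B.3** (Change of domain). *Let $K_0$ be a kernel on a countably infinite set, and let $\mathcal X$ be a non-compact separable metric space. The countable set can be identified with a closed set $Z\subseteq\mathcal X$ so that $K_0$ extends to a continuous kernel $K$ on $\mathcal X$ with $S(K)=S(K_0)$ and $W(K)=W(K_0)$. Every witness for $K_0$ is a witness for $K$, with the same moments. The extension is bounded if $K_0$ is, and can be taken real-analytic if $\mathcal X=\mathbb R^d$.*

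*Proof.* Below we construct $Z$ together with two objects:

1. a continuous map $\Psi:\mathcal X\to\mathscr H_{K_0}$, bounded if $K_0$ is, with $\Psi(z)=K_0(\cdot,z)$ for $z\in Z$;
2. a bounded continuous kernel $G$ with $G(z,z)=0$ for $z\in Z$, such that, for every finite $\nu$ and every $p$, the closure of $\mathscr H_G$ in $L_p(\nu)$ contains all elements of $L_p(\nu)$ that vanish on $Z$.

Given these, put $K(x,y)=\langle\Psi(x),\Psi(y)\rangle+G(x,y)$. Its RKHS is separable, because $K$ is continuous and $\mathcal X$ is separable. By Proposition C.1, $\mathscr H_G\subseteq\mathscr H_K$, and the restrictions to $Z$ of the elements of $\mathscr H_K$ form $\mathscr H_{K_0}$.

If $\nu$ is $p$-admissible for $K$, then $\nu|_Z$ is $p$-admissible for $K_0$ and inherits the finite moments of $\nu$. By property 2, $\mathscr H_K$ is dense in $L_p(\nu)$ iff $\mathscr H_{K_0}$ is dense in $L_p(\nu|_Z)$. Thus witnesses for $K$ restrict to witnesses for $K_0$. Conversely, for measures carried by $Z$, admissibility, moments and density are the same for the two kernels. This gives the assertions about witnesses and failure sets.

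*General domains.* Let $\rho$ be the metric of $\mathcal X$. Choose distinct points $z_1,z_2,\dots$ with no convergent subsequence, and let $Z$ be the closed set they form. Put $\delta_i=\min\{1/i,\ \rho(z_i,Z\setminus\{z_i\})/3\}>0$. The balls with centres $z_i$ and radii $\delta_i$ are disjoint and locally finite. Hence
$$\Psi(x)=\sum_i\big(1-\rho(x,z_i)/\delta_i\big)_+K_0(\cdot,z_i)$$
has property 1.

If $\mathcal X=Z$, put $G=0$. Otherwise, let $\mathcal U$ be a countable base of the open set $\mathcal X\setminus Z$ that is closed under finite unions. Enumerate the functions $\min\{1,\,n\rho(\cdot,\mathcal X\setminus U)\}$, for $U\in\mathcal U$ and integers $n\ge1$, as $g_1,g_2,\dots$, and put
$$G(x,y)=\sum_j2^{-j}g_j(x)g_j(y).$$
Every $g_j$ belongs to $\mathscr H_G$. By dominated convergence, the closure of $\mathscr H_G$ in $L_p(\nu)$ contains $\mathbf 1_U$ for $U\in\mathcal U$, and then for every open $U\subseteq\mathcal X\setminus Z$. By outer regularity, it contains the indicator of every Borel subset of $\mathcal X\setminus Z$. This gives property 2.

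*The case $\mathcal X=\mathbb R^d$.* Take $z_i=(i,0,\dots,0)$ for $i\in\mathbb Z$, write $\kappa_i=\sqrt{K_0(z_i,z_i)}$, and put
$$\Psi(x)=\sum_{i\in\mathbb Z}\frac{\sin\pi(x_1-i)}{\pi(x_1-i)}\,e^{-(1+\kappa_i)(x_1-i)^2}K_0(\cdot,z_i).$$
Let $x_1$ range over a bounded subset of $\mathbb C$. For large $|i|$, we have $\operatorname{Re}[(x_1-i)^2]\ge i^2/2\ge1$, so the $i$-th term has norm at most $C\kappa_ie^{-\kappa_i}e^{-i^2/2}$. Thus $\Psi$ extends to an entire function with values in the complexification of $\mathscr H_{K_0}$. It takes the required values on $Z$, and it is bounded on $\mathbb R^d$ if $\sup_i\kappa_i<\infty$.

Finally, put
$$G(x,y)=h(x)h(y)e^{-\|x-y\|^2},\qquad h(x)=\sin^2(\pi x_1)+\sum_{j=2}^d\frac{x_j^2}{1+x_j^2}.$$
The function $h$ is bounded and real-analytic, and its zero set is $Z$. For $\phi\in C_c(\mathbb R^d\setminus Z)$, Lemma C.4 applied to $\phi/h$ shows that $\phi$ is a uniform limit of elements of $\mathscr H_G$. Such functions are dense in $L_p(\nu|_{\mathbb R^d\setminus Z})$, which gives property 2. ∎

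## C EXTERNAL RESULTS

Apart from textbook analysis, the proofs use the following results.

**Proposition C.1** (Feature maps; Carmeli et al., 2010, Proposition 1). *If $K(x,y)=\langle\Phi(x),\Phi(y)\rangle_{\mathscr H}$ for a map $\Phi$ into a Hilbert space $\mathscr H$, then $\mathscr H_K=\{\langle\xi,\Phi(\cdot)\rangle_{\mathscr H}:\xi\in\mathscr H\}$. The norm of $f\in\mathscr H_K$ is the infimum of $\|\xi\|_{\mathscr H}$ over all $\xi$ representing $f$.*

**Theorem C.2** (Factorization through $L_2$; Maurey, 1974; see also Wojtaszczyk, 1991, Chapter III.H). *Let $\nu$ be a finite measure, $0<p<2$ and $1/\sigma=1/p-1/2$. Every continuous linear map $A$ from a Hilbert space $\mathscr H$ into $L_p(\nu)$ has the form $Af=g\cdot Uf$, with $g\in L_\sigma(\nu)$ and a bounded linear map $U:\mathscr H\to L_2(\nu)$.*

**Lemma C.3** (Poincaré lemma with compact supports; Bott and Tu, 1982, §4). *Every function in $C_c^\infty(\mathbb R^d)$ with Lebesgue integral zero is the divergence of a field in $C_c^\infty(\mathbb R^d;\mathbb R^d)$.*

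**Lemma C.4** (The Gaussian kernel is $c_0$-universal; Sriperumbudur et al., 2011). *The RKHS of $e^{-\|x-y\|^2}$ is uniformly dense in $C_0(\mathbb R^d)$.*
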